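\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\icr}{icr}
\newcommand{\scal}[2]{\langle #1,#2 \rangle}
\def\cH{\mathcal{H}}
\def\cZ{\mathcal{Z}}
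\def\cD{\mathcal{D}}
\def\bA{\boldsymbol{A}}
\def\bB{\boldsymbol{B}}
\def\bC{\boldsymbol{C}}
\def\bOne{\mathbf{1}}
\def\bb{\mathbf{b}}
\def\bg{\mathbf{g}}
\def\br{\mathbf{r}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bet{\boldsymbol{\eta}}
\def\bze{\boldsymbol{\zeta}}

\begin{document}

\title{\bfseries Sharp conditions for strong convergence of a general splitting approach with nonlinear monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dao, Tam, and Truong proved that a general splitting method for sums of maximally monotone, monotone Lipschitz, and cocoercive operators converges strongly when all the operators are linear. We show that linearity can be replaced by a quasi-triangle inequality, imposed on each operator separately at a single solution. The inequality requires no symmetry, compactness, or uniform monotonicity. Conversely, its uniform version characterizes the maximally monotone operators for which strong convergence persists under rescalings, linear changes of variables, skew perturbations, and countable products. When the normal cone to a closed convex set containing the origin is coupled with arbitrary monotone linear operators, strong convergence is guaranteed exactly when the origin lies in the intrinsic core of the set. We also prove weak convergence for a wider range of relaxation parameters.
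\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 47H05, 47H09, 47J25, 65K10.

\section{Introduction}

Let $\cH$ be a real Hilbert space. This paper concerns the norm convergence of splitting methods for the problem
\begin{align}\label{prob}
\text{find } x\in\cH \ \text{ such that } \ 0\in \sum_{i=1}^n A_ix+\sum_{k=1}^r B_kx+\sum_{j=1}^p C_jx,
\end{align}
in which the $A_i$ are maximally monotone, the $B_k$ are monotone and Lipschitz continuous, and the $C_j$ are cocoercive.

Special cases of \eqref{prob} are solved by the \emph{Douglas--Rachford algorithm} \cite{LM79}, the \emph{Davis--Yin algorithm} \cite{DY17}, the \emph{forward-reflected-backward algorithm} \cite{MT20}, and the resolvent splittings of \cite{BCN24, MT23}. Frameworks that describe such methods by coefficient matrices were developed in \cite{DTT25, DTT26, ZFDL26}. We work with the framework of Dao, Tam, and Truong \cite{DTT26}, which handles all three types of operator. Its fixed point operator is conically averaged when the $B_k$ are linear, and otherwise it is only known to be quasiaveraged.

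These methods converge weakly, and strong convergence can fail \cite{BC20, BLW26, GL75, Hun04}. It can be restored by uniform monotonicity (see, e.g., \cite{BCN24}) or by linearity \cite{ABCL26, BMSW25}. The most general result of the second kind that we know of is \cite[Theorem~3.9]{DTT26}, which rests on \cite{BBG26}. It gives strong convergence under a divergent-series condition on the relaxation parameters, provided that \emph{every} operator in \eqref{prob} is linear. For a single operator, classical ergodic theory offers substitutes for linearity. These include oddness \cite{BBR78} and the weaker inequalities of Br\'ezis and Browder \cite{BB76} for nonexpansive mappings and of Gripenberg \cite{Gri79} for generators of contraction semigroups. We ask how far the linearity assumption of \cite{DTT26} can be relaxed. The answer is an inequality of Gripenberg's type, and we call the operators that satisfy it \emph{balanced}.

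The paper makes three contributions.
\begin{enumerate}
\item
The algorithm of \cite{DTT26} converges strongly if each operator is balanced at one common solution, see Theorem~\ref{t:strong}. Operators of all three types may be nonlinear and need not be odd. The theorem contains the convergence statement of \cite[Theorem~3.9]{DTT26}. We also weaken the condition on the relaxation parameters for weak convergence, see Theorem~\ref{t:weak}.
\item
Linearity is preserved by rescalings, linear changes of variables, addition of skew operators, and countable products. An arbitrary maximally monotone operator guarantees strong convergence after all such operations if and only if it is uniformly balanced, see Theorem~\ref{t:char}.
\item
For normal cones and for polyhedral operators, we obtain exact criteria that involve only one copy of the operator, see Theorem~\ref{t:single} and Corollary~\ref{c:exact}. In particular, the closed convex sets that can replace a linear subspace are those whose intrinsic core contains the origin.
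\end{enumerate}

Section~\ref{s:pre} fixes the notation and gives examples of balanced operators. The convergence theorems are proved in Section~\ref{s:cvg} and their converses in Section~\ref{s:nec}.

\section{Preliminaries}\label{s:pre}

Our terminology follows \cite{BC17}. Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $s_+:=\max\{s,0\}$. A real matrix $M$ acts on powers of $\cH$ as $M\otimes\Id$, its Moore--Penrose inverse is $M^\dagger$, and $\bOne$ is a vector of ones. For $\pi=(x,u)$ and $\pi'=(x',u')$ in $\cH\times\cH$, put
\[
q(\pi):=\scal{x}{u},\qquad [\pi,\pi']:=\scal{x}{u'}+\scal{x'}{u},
\]
so that $q(\pi-\pi')=q(\pi)+q(\pi')-[\pi,\pi']$. An operator $G\colon\cH\rightrightarrows\cH$ is \emph{monotone} if $q(\pi-\pi')\ge0$ for all $\pi,\pi'$ in its graph $\gra G$. It is \emph{affine} if $\gra G$ is an affine subspace.

By Minty's theorem, a monotone operator $G$ is maximal if and only if $\ran(\Id+G)=\cH$. In that case $J_{\gamma G}:=(\Id+\gamma G)^{-1}$ is everywhere defined and nonexpansive for all $\gamma>0$. Continuous monotone operators on $\cH$ are maximal. We also use Opial's lemma \cite[Lemma~2.47]{BC17}: a sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak sequential cluster points lie in the set.

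For a nonempty closed convex set $U$, we write $N_U$ for its normal cone operator and $P_U$ for its projector. The \emph{intrinsic core} of $U$ is
\[
\icr U:=\{x\in U:\ \text{for each } y\in U \text{ there is } \varepsilon>0 \text{ with } x-\varepsilon(y-x)\in U\}.
\]

\begin{definition}[Balanced operators]
A monotone operator $G$ is \emph{balanced at} $\pi^*\in\gra G$ if, for each bounded subset of $\gra G$, there is $\kappa\ge1$ such that all $\pi,\pi'$ in this subset satisfy
\begin{align}\label{e:bal}
q(\pi-\pi')\le\kappa\big(q(\pi-\pi^*)+q(\pi'-\pi^*)\big).
\end{align}
It is \emph{uniformly balanced at} $\pi^*$ if one $\kappa$ works on all of $\gra G$.
\end{definition}

At the origin $\pi^*=(0,0)$, inequality \eqref{e:bal} reads $-[\pi,\pi']\le(\kappa-1)(q(\pi)+q(\pi'))$. Conditions of this form go back to \cite{BB76, Gri79}. When $0\in G0$, we also consider the property
\begin{align}\label{e:refl}
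\pi\in\gra G \ \text{ and } \ q(\pi)=0\quad\Longrightarrow\quad -\varepsilon\pi\in\gra G \ \text{ for some } \varepsilon>0.
\end{align}

\begin{lemma}[Examples]\label{l:ex}
Let $G$ be maximally monotone.
\begin{enumerate}
\item\label{ex:odd}
If $\gra G$ is symmetric about $\pi^*\in\gra G$, then $G$ is uniformly balanced at $\pi^*$.
\item\label{ex:comp}
Let $G=G_0+E^*\Psi E$, where $G_0$ is monotone and affine, $E$ is a bounded linear operator into a real Hilbert space, and $\Psi$ is strongly monotone and Lipschitz continuous on that space. Then $G$ is uniformly balanced at every point of its graph.
\item\label{ex:icr}
If $G=N_U$ and $x^*\in\icr U$, then $G$ is balanced at $(x^*,0)$.
\item\label{ex:poly}
If $\cH$ is finite-dimensional, $\gra G$ is a finite union of polyhedra, $0\in G0$, and \eqref{e:refl} holds, then $G$ is balanced at the origin.
\end{enumerate}
\end{lemma}
\begin{proof}
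\ref{ex:odd}: Translate $\pi^*$ to the origin. Then $q(\pi+\pi')\ge0$ on $\gra G$, and hence $q(\pi-\pi')\le2q(\pi)+2q(\pi')$.

\ref{ex:comp}: An affine graph is symmetric about each of its points, so the preceding argument applies to $G_0$. The contribution of $E^*\Psi E$ to $q(\pi-\pi')$ lies between two positive multiples of $\|Ex-Ex'\|^2$. It remains to use $\|Ex-Ex'\|^2\le2\|Ex-Ex^*\|^2+2\|Ex'-Ex^*\|^2$.

\ref{ex:icr}: We may take $x^*=0$. We claim that each bounded $U_0\subseteq U$ admits $\varepsilon>0$ with $-\varepsilon U_0\subseteq U$. Otherwise, for each $k\ge1$ there is $x_k\in U_0$ with $-4^{-k}x_k\notin U$. The points $x:=\sum_k2^{-k}x_k$ and $x-2^{-k}x_k$ lie in $U$, and $-\sigma x\in U$ for some $\sigma>0$. Thus
\[
-\frac{\sigma}{1+\sigma}2^{-k}x_k=\frac1{1+\sigma}(-\sigma x)+\frac{\sigma}{1+\sigma}(x-2^{-k}x_k)\in U,
\]
which is a contradiction for large $k$. This proves the claim. If $u'\in N_Ux'$ and $x\in U_0$, then $\scal{-\varepsilon x-x'}{u'}\le0$, that is, $-\scal{x}{u'}\le\varepsilon^{-1}\scal{x'}{u'}$. Adding the symmetric inequality gives \eqref{e:bal}.

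\ref{ex:poly}: Cover a given bounded subset of $\gra G$ by finitely many polytopes $\Pi\subseteq\gra G$, and set $\Pi^0:=\{\pi\in\Pi:q(\pi)=0\}$. Below, $c$ denotes constants that depend on this cover and on $G$. If $\Pi^0=\varnothing$, then $\|\pi\|^2\le c\,q(\pi)$ on $\Pi$ by compactness. Otherwise fix $\hat\pi\in\Pi^0$ and write
\[
q(\pi)=[\hat\pi,\pi-\hat\pi]+q(\pi-\hat\pi).
\]
The first term is nonnegative on $\Pi$ because $\hat\pi$ minimizes $q$ there. The second is the squared norm of a linear function of $\pi-\hat\pi$, because $q\ge0$ on $\lspan(\Pi-\Pi)$. So $\Pi^0$ is cut out of $\Pi$ by linear equations, and their violation at $\pi\in\Pi$ is at most $c\sqrt{q(\pi)}$. By Hoffman's bound \cite{Hof52}, the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. In both cases, therefore, each $\pi\in\Pi$ admits $\pi_0\in\Pi^0\cup\{0\}$ with $\|\pi-\pi_0\|^2\le c\,q(\pi)$.

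If $\pi_0$ is a vertex of $\Pi^0$ and $\varepsilon$ is given by \eqref{e:refl}, then $0\le q(\pi'+\varepsilon\pi_0)=q(\pi')+\varepsilon[\pi_0,\pi']$ for all $\pi'\in\gra G$. Hence $-[\pi_0,\pi']\le c\,q(\pi')$ for all $\pi_0\in\Pi^0\cup\{0\}$. Since $[\pi_0,\pi_0']\le0$ by monotonicity,
\[
-[\pi,\pi']=-[\pi_0,\pi']-[\pi,\pi_0']+[\pi_0,\pi_0']-[\pi-\pi_0,\pi'-\pi_0']\le c\big(q(\pi)+q(\pi')\big).\qedhere
\]
\end{proof}

\section{The splitting approach and its convergence for balanced operators}\label{s:cvg}

Let each $A_i$ be maximally monotone, each $B_k$ monotone and $\ell_k$-Lipschitz continuous, and each $C_j$ $\frac1{\beta_j}$-cocoercive, where $\ell_k,\beta_j>0$. We write $\bA,\bB,\bC$ for the corresponding product operators. The method is specified by $D=\diag(\delta_1,\dots,\delta_n)$ with all $\delta_i>0$ and by matrices $M\in\mathbb R^{n\times m}$, $N\in\mathbb R^{n\times n}$, $P,Q,R^\top\in\mathbb R^{n\times r}$, and $H,K^\top\in\mathbb R^{n\times p}$. Put
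\begin{align*}
\Phi&:=(P-Q)\bB R+Q\bB P^\top+H\bC K,\\
\Upsilon&:=(P-R^\top)\diag(\ell)(P^\top-R)+(P-Q)\diag(\ell)(P-Q)^\top+\tfrac12(H-K^\top)\diag(\beta)(H^\top-K).
\end{align*}
The next two assumptions are in force for the rest of the paper. The first collects \cite[Assumptions~3.1--3.3]{DTT26}.

\begin{assumption}[Coefficients]\label{a:coef}
~
\begin{enumerate}
\item $\ker M^\top=\lspan\{\bOne\}$, $\bOne^\top N\bOne=\bOne^\top D\bOne$, $P^\top\bOne=Q^\top\bOne=R\bOne=\bOne$, and $H^\top\bOne=K\bOne=\bOne$.
\item\label{a:expl} $N_{il}=(P_{ik}-Q_{ik})R_{kl}=Q_{ik}P_{lk}=H_{ij}K_{jl}=0$ for all $j,k$ and all $l\ge i$.
\item The numbers $\gamma>0$, $\alpha\in[0,1)$, and $\theta:=1-\alpha$ satisfy
$\Xi:=2D-N-N^\top-\theta MM^\top-\gamma\Upsilon\succeq0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Relaxation parameters]\label{a:rel}
$(\lambda_t)_{t\in\mathbb N}$ lies in $[0,\theta]$ and $\sum_t\lambda_t(\theta-\lambda_t)=+\infty$.
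\end{assumption}

\begin{algorithm}[{\cite{DTT26}}]\label{algo}
Given $\bz^0\in\cH^m$, iterate
\[
\begin{cases}
\bx^t=J_{\gamma D^{-1}\bA}\big(D^{-1}(M\bz^t+N\bx^t-\gamma\Phi\bx^t)\big),\\
\bz^{t+1}=\bz^t-\lambda_tM^\top\bx^t.
\end{cases}
\]
\end{algorithm}

From now on, $c$ denotes constants that depend only on the matrices and on $\gamma,\theta,\ell_k,\beta_j$. By Assumption~\ref{a:coef}\ref{a:expl}, the first line determines $x_1^t,\dots,x_n^t$ successively. It therefore defines a $c$-Lipschitz mapping $S$ with $\bx^t=S\bz^t$. Set
\[
F:=M^\top S,\qquad T:=\Id-F,\qquad \bet:=M^\dagger(D-N)\bOne.
\]
Since $\ran M=\{\bOne\}^\perp$, we have $M\bet=(D-N)\bOne$. The first entry of this vector is $\delta_1$, so $\bet\ne0$ and $n\ge2$.

It is convenient to treat all operators alike. Let $G_1,\dots,G_\nu$, with $\nu:=n+r+p$, be the list $A_1,\dots,A_n,B_1,\dots,B_r,C_1,\dots,C_p$, and let
\[
\cZ:=\Big\{(x,\bu)\in\cH\times\cH^\nu:\ u_i\in G_ix \text{ for all } i,\ \ \sum_{i=1}^\nu u_i=0\Big\}.
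\]
The solution set $Z$ of \eqref{prob} is the projection of $\cZ$ onto the first factor. For $\bz\in\cH^m$ and $\bx=S\bz$, let $\mathbf a:=\gamma^{-1}(M\bz-(D-N)\bx)-\Phi\bx\in\bA\bx$ and define
\[
\by:=(\bx,P^\top\bx,K\bx),\qquad \bg:=(\mathbf a,\bB P^\top\bx,\bC K\bx),\qquad \bb:=\bB R\bx-\bB P^\top\bx.
\]
Then $\pi_i(\bz):=(y_i,g_i)$ lies in $\gra G_i$ and is a Lipschitz function of $\bz$. With $\Lambda:=[\,\Id\ \ P\ \ H\,]\in\mathbb R^{n\times\nu}$, we have $\Lambda^\top\bOne=\bOne$ and
\begin{align}\label{e:main}
M\bz=(D-N)\bx+\gamma\Lambda\bg+\gamma(P-Q)\bb.
\end{align}

\begin{lemma}[Residuals and fixed points]\label{l:fix}
Let $\bz\in\cH^m$.
\begin{enumerate}
\item\label{fix:res}
There are vectors $\bze_{il}\in\mathbb R^m$, depending only on the matrices, such that $y_i-y_l=\bze_{il}^\top F\bz$. Moreover, $\|\bb\|\le c\|F\bz\|$ and $\gamma\sum_ig_i=\bet^\top F\bz$.
\item\label{fix:fix}
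$\bz\in\Fix T$ if and only if $M\bz=(D-N)\bOne x+\gamma\Lambda\bu$ for some $(x,\bu)\in\cZ$. In this case $\pi_i(\bz)=(x,u_i)$ for all $i$. Every element of $\cZ$ arises from a fixed point in this way.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{fix:res}: If $s\in\mathbb R^n$ and $s^\top\bOne=0$, then $s=MM^\dagger s$, so $s^\top\bx=(M^\dagger s)^\top F\bz$. This applies to $y_i-y_l$ and to the entries of $(R-P^\top)\bx$, which proves the first two claims. Next, $\Upsilon\bOne=0$ and $\bOne^\top\Xi\bOne=0$. As $\Xi\succeq0$, we get $\Xi\bOne=0$, that is, $(D-N)^\top\bOne=-(D-N)\bOne=-M\bet$. Multiplying \eqref{e:main} by $\bOne^\top$ gives the third claim.

\ref{fix:fix}: If $F\bz=0$, then \ref{fix:res} shows that all $y_i$ equal some $x$, that $\bb=0$, and that $(x,\bg)\in\cZ$. The required equation is then \eqref{e:main}. Conversely, that equation gives $M\bz-(D-N)\bOne x-\gamma\Phi(\bOne x)=\gamma(u_1,\dots,u_n)\in\gamma\bA(\bOne x)$. Hence $S\bz=\bOne x$, $F\bz=0$, and $\bg=\bu$. Finally, for $(x,\bu)\in\cZ$ the entries of $(D-N)\bOne x+\gamma\Lambda\bu$ sum to zero, so this vector lies in $\ran M$.
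\end{proof}

For $\bz,\bz'\in\cH^m$, define
\[
d(\bz,\bz'):=2\scal{\bz-\bz'}{F\bz-F\bz'}-\theta\|F\bz-F\bz'\|^2,\qquad
\Gamma_i(\bz,\bz'):=q\big(\pi_i(\bz)-\pi_i(\bz')\big)\ge0,
\]
and $\Gamma:=\sum_{i=1}^\nu\Gamma_i$. The inequality $d\ge0$ below is essentially \cite[Lemma~3.7]{DTT26}. For strong convergence we need upper bounds on $d$ as well.

\begin{lemma}[Two-point estimates]\label{l:two}
Let $\bz,\bz'\in\cH^m$, and evaluate $d$, $\Gamma_i$, and $\Gamma$ at $(\bz,\bz')$.
\begin{enumerate}
\item\label{two:low}
If $\bz'\in\Fix T$ or all $B_k$ are affine, then $d\ge0$. If in addition all $C_j$ are zero, then $d\ge2\gamma\Gamma$.
\item\label{two:aff}
If all $B_k$ and $C_j$ are affine, then $d=2\gamma\sum_{i=1}^n\Gamma_i+q_0(S\bz-S\bz')$ for a fixed nonnegative quadratic form $q_0$ on $\cH^n$.
\item\label{two:gen}
In all cases, $|d-2\gamma\Gamma|\le\gamma\Gamma+c(\|F\bz\|^2+\|F\bz'\|^2)$.
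\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta$ denote the value at $\bz$ minus the value at $\bz'$. Put $\mathbf s:=(R-P^\top)\Delta\bx$, $\bw:=(P-Q)^\top\Delta\bx$, and $\mathbf h:=(H^\top-K)\Delta\bx$, so that $\Lambda^\top\Delta\bx=\Delta\by+(0,0,\mathbf h)$. Taking differences in \eqref{e:main} and pairing with $2\Delta\bx$, we obtain
\begin{multline}\label{e:id}
d=2\gamma\Gamma+\scal{\Delta\bx}{\Xi\Delta\bx}
+\gamma\sum_{k=1}^r\big(\ell_k\|s_k\|^2+\ell_k\|w_k\|^2+2\scal{w_k}{\Delta b_k}\big)\\
+\gamma\sum_{j=1}^p\Big(\frac{\beta_j}2\|h_j\|^2+2\scal{h_j}{\Delta g_{n+r+j}}\Big).
\end{multline}

\ref{two:low}: In either case $\|\Delta b_k\|\le\ell_k\|s_k\|$, so the first sum is nonnegative. By cocoercivity, $\Gamma_{n+r+j}\ge\beta_j^{-1}\|\Delta g_{n+r+j}\|^2$. So the $j$th term of the second sum becomes nonnegative once $2\Gamma_{n+r+j}$ is added, and it is already nonnegative if $C_j=0$.

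\ref{two:aff}: All terms of \eqref{e:id} other than $\Gamma_1,\dots,\Gamma_n$ are now quadratic forms in $\Delta\bx$. The estimates in \ref{two:low} show that their total is nonnegative for every $\Delta\bx\in\cH^n$.

\ref{two:gen}: The matrices $\Xi^{1/2}$, $R-P^\top$, $(P-Q)^\top$, and $H^\top-K$ annihilate $\bOne$. As in Lemma~\ref{l:fix}\ref{fix:res}, the norms of $\Xi^{1/2}\Delta\bx$, $\mathbf s$, $\bw$, $\mathbf h$, and $\Delta\bb$ are at most $c(\|F\bz\|+\|F\bz'\|)$. Finally, $2|\scal{h_j}{\Delta g_{n+r+j}}|\le\beta_j\|h_j\|^2+\Gamma_{n+r+j}$.
\end{proof}

\begin{theorem}[Weak convergence]\label{t:weak}
Suppose that $Z\ne\varnothing$, and that either $\limsup_t\lambda_t<\theta$ or all $B_k$ are affine. Then the sequences of Algorithm~\ref{algo} satisfy $F\bz^t\to0$, $\bz^t\rightharpoonup\bar\bz\in\Fix T$, and $\bx^t\rightharpoonup S\bar\bz=\bOne\bar x$ with $\bar x\in Z$. If all $B_k$ are affine, then $\|F\bz^t\|$ is nonincreasing.
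\end{theorem}
\begin{proof}
Put $\bv^t:=F\bz^t$. By Lemma~\ref{l:fix}, $\Fix T\ne\varnothing$. For $\bz^*\in\Fix T$,
\begin{align}\label{e:fejer}
\|\bz^{t+1}-\bz^*\|^2=\|\bz^t-\bz^*\|^2-\lambda_td(\bz^t,\bz^*)-\lambda_t(\theta-\lambda_t)\|\bv^t\|^2.
\end{align}
By Lemma~\ref{l:two}\ref{two:low}, $\|\bz^t-\bz^*\|$ is nonincreasing and $\sum_t\lambda_t(\theta-\lambda_t)\|\bv^t\|^2<+\infty$. Thus $\liminf_t\|\bv^t\|=0$.

If all $B_k$ are affine and $\lambda_t>0$, then $d(\bz^{t+1},\bz^t)\ge0$ gives $-2\scal{\bv^t}{\bv^{t+1}-\bv^t}\ge\|\bv^{t+1}-\bv^t\|^2$, which means $\|\bv^{t+1}\|\le\|\bv^t\|$. If instead $\limsup_t\lambda_t<\theta$, then $\sum_t\lambda_t\|\bv^t\|^2<+\infty$, while the Lipschitz continuity of $F$ gives $\big|\|\bv^{t+1}\|^2-\|\bv^t\|^2\big|\le c\lambda_t\|\bv^t\|^2$. In both cases $\|\bv^t\|$ converges, so $\bv^t\to0$.

The rest is a demiclosedness argument in the manner of \cite{Bau13}. Let $\bz^t\rightharpoonup\bar\bz$ along a subsequence, and let $\by^t,\bg^t,\bb^t$ correspond to $\bz^t$. By Lemma~\ref{l:fix}\ref{fix:res}, along a further subsequence $\bb^t\to0$, $\by^t\rightharpoonup\bOne\bar x$, and $\bg^t\rightharpoonup\bar\bu$ with $\sum_i\bar u_i=0$. Moreover,
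\[
\scal{\by^t}{\bg^t}=\sum_i\scal{y_i^t-y_1^t}{g_i^t}+\Big\langle y_1^t,\sum_ig_i^t\Big\rangle\to0=\scal{\bOne\bar x}{\bar\bu}.
\]
We may therefore pass to the limit in $\scal{\by^t-\by'}{\bg^t-\bg'}\ge0$, for any $(\by',\bg')$ in the graph of $G_1\times\dots\times G_\nu$. Maximality gives $(\bar x,\bar\bu)\in\cZ$. Taking weak limits in \eqref{e:main} and using Lemma~\ref{l:fix}\ref{fix:fix}, we find that $\bar\bz\in\Fix T$ and $S\bar\bz=\bOne\bar x$. By Opial's lemma, the whole sequence $(\bz^t)$ converges weakly. The same argument shows that $S\bar\bz$ is the only weak sequential cluster point of the bounded sequence $(\bx^t)$.
\end{proof}

The next lemma upgrades weak convergence to strong convergence. Its hypothesis \eqref{e:BB} is the Br\'ezis--Browder inequality \cite{BB76} along an orbit, but no nonexpansive mapping is assumed. The induction over two indices with a quadratic barrier is modelled on Kobayashi's estimate for implicit schemes \cite{Kob75}.

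\begin{lemma}[A criterion for norm convergence]\label{l:crit}
Let $(\mu_t)$ lie in $[0,1]$ with $\sum_t\mu_t(1-\mu_t)=+\infty$. In a real Hilbert space, let $z^{t+1}=z^t-\mu_tv^t$ and $z^t\rightharpoonup\bar z$. Suppose that $d_t:=2\scal{z^t}{v^t}-\|v^t\|^2\ge0$ and that, for some $\kappa\ge1$ and all $s,t$,
\begin{align}\label{e:BB}
2\scal{z^s-z^t}{v^s-v^t}-\|v^s-v^t\|^2\le\kappa(d_s+d_t).
\end{align}
If $\sup_t\mu_t<1$ or $\|v^t\|$ is nonincreasing, then $z^t\to\bar z$.
\end{lemma}
\begin{proof}
We may delete the steps with $\mu_t=0$. Put $\sigma_t:=\sum_{k<t}\mu_k$, $\Sigma_t:=\sum_{k<t}\mu_k(1-\mu_k)$, and $\epsilon_t:=d_t+(1-\mu_t)\|v^t\|^2$. Then $\|z^{t+1}\|^2=\|z^t\|^2-\mu_t\epsilon_t$. Hence $\rho:=\lim_t\|z^t\|^2$ exists and $\sum_t\mu_t(1-\mu_t)\|v^t\|^2<+\infty$. It suffices to prove that $\rho\le\|\bar z\|^2$.

\emph{Step 1: A difference operator.} Given $(s,t)$, let $a:=\mu_s$, $b:=\mu_t$, and $\tau:=ab/\min\{1,a+b\}$. For $f\colon\mathbb N^2\to\mathbb R$, set
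\[
\cD f(s,t):=f(s+1,t+1)-\Big(\frac\tau a+\frac\tau b-1\Big)f(s,t)-\Big(1-\frac\tau b\Big)f(s,t+1)-\Big(1-\frac\tau a\Big)f(s+1,t).
\]
The three weights in parentheses are nonnegative and sum to one. Suppose that $\cD f\le0$. By induction on $s+t$, any upper bound for $f$ on the boundary $\{\min\{s,t\}=k\}$ then holds on the whole quadrant $\{s,t\ge k\}$.

For a function of $s$ alone we have $\cD\varphi_s=\frac\tau a(\varphi_{s+1}-\varphi_s)$, and symmetrically for $t$. Since $ab=\tau-\tau(1-a-b)_+$, inequality \eqref{e:BB} yields
\begin{align*}
2\cD\scal{z^s}{z^t}&=2\tau\big(\scal{v^s}{v^t}-\scal{v^s}{z^t}-\scal{z^s}{v^t}\big)-2\tau(1-a-b)_+\scal{v^s}{v^t}\\
&\le\tau\big((\kappa-1)(d_s+d_t)+(1-a)\|v^s\|^2+(1-b)\|v^t\|^2\big)\le\kappa\tau(\epsilon_s+\epsilon_t).
\end{align*}
Expanding the squares also gives $\cD(\sigma_t-\sigma_s-h)^2=\tau(a+b)-2ab$ for every $h\in\mathbb R$. Consequently, the functions
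\[
f(s,t):=2\scal{z^s}{z^t}+\kappa\big(\|z^s\|^2+\|z^t\|^2\big),\qquad
\psi_h(s,t):=(\sigma_t-\sigma_s-h)^2+\Sigma_s+\Sigma_t
\]
satisfy $\cD f\le0$ and $\cD\psi_h=2(\tau-ab)\ge0$.

\emph{Step 2: Long windows with small displacement.} Fix $\varepsilon\in(0,1)$. For $s$ with $\Sigma_s\ge1$, let $s^+$ be the first index such that $h_s:=\sigma_{s^+}-\sigma_s\ge\sqrt{\Sigma_s}/\varepsilon$. Then $h_s\le2\sqrt{\Sigma_s}/\varepsilon$. We claim that
\begin{align}\label{e:window}
\liminf_{s\to+\infty}\|z^{s^+}-z^s\|=0.
\end{align}
If $\|v^t\|$ is nonincreasing, then $(\Sigma_s-\Sigma_k)\|v^s\|^2\le\sum_{t\ge k}\mu_t(1-\mu_t)\|v^t\|^2$ for $k\le s$. Hence $\Sigma_s\|v^s\|^2\to0$, and $\|z^{s^+}-z^s\|\le h_s\|v^s\|\to0$. If $\sup_t\mu_t<1$, then $\sum_t\mu_t\|v^t\|^2<+\infty$. We have
\[
\frac{\|z^{s^+}-z^s\|^2}{h_s}\le\sum_{s\le t<s^+}\mu_t\|v^t\|^2
\quad\text{and}\quad
\frac1{h_s}\ge\frac{\varepsilon^2(\Sigma_{s^+}-\Sigma_s)}{4\Sigma_s}\ge\frac{\varepsilon^2}4\ln\frac{\Sigma_{s^+}}{\Sigma_s}.
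\]
Along $s,s^+,s^{++},\dots$, the first quantity is summable and the second is not. This proves \eqref{e:window}.

\emph{Step 3: Comparison.} Fix $k$, and choose $c_0>2\sup|f|$. Along the boundary of the quadrant $\{s,t\ge k\}$, the function $f$ tends to $f_k:=2\scal{z^k}{\bar z}+\kappa(\|z^k\|^2+\rho)$. So $f>f_k+\varepsilon$ at only finitely many boundary points, and at these points $\psi_h\ge h^2/4$ once $h$ is large. For all large $h$, the inequality
\[
f-4c_0h^{-2}\psi_h\le f_k+\varepsilon
\]
therefore holds on the boundary, and by Step 1 on the whole quadrant. Take $h=h_s$ with $s$ large and evaluate at $(s,s^+)$, where $\psi_h\le2\Sigma_s+h_s$. This gives
\[
(1+\kappa)\big(\|z^s\|^2+\|z^{s^+}\|^2\big)-\|z^{s^+}-z^s\|^2=f(s,s^+)\le f_k+\varepsilon+8c_0\varepsilon^2+4c_0/h_s.
\]
Using \eqref{e:window} and then letting $\varepsilon\to0$, we get $2(1+\kappa)\rho\le f_k$. Since $f_k\to2\|\bar z\|^2+2\kappa\rho$ as $k\to+\infty$, we conclude that $\rho\le\|\bar z\|^2$.
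\end{proof}

\begin{theorem}[Strong convergence]\label{t:strong}
Suppose that there is $(x^*,\bu^*)\in\cZ$ such that each $G_i$ is balanced at $(x^*,u_i^*)$. Suppose also that either $\limsup_t\lambda_t<\theta$ or all $B_k$ and $C_j$ are affine. Then, for every $\bz^0$, the sequences of Algorithm~\ref{algo} have the following properties:
\begin{enumerate}
\item\label{st:cvg} $\bz^t\to\bar\bz\in\Fix T$ and $\bx^t\to S\bar\bz=\bOne\bar x$ with $\bar x\in Z$.
\item\label{st:lim} If $\Fix T$ is an affine subspace, then $\bar\bz=P_{\Fix T}\bz^0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{st:cvg}: By Lemma~\ref{l:fix}\ref{fix:fix}, there is $\bz^*\in\Fix T$ with $\pi_i(\bz^*)=(x^*,u_i^*)$ for all $i$. By Theorem~\ref{t:weak}, $\bz^t\rightharpoonup\bar\bz\in\Fix T$. The points $\pi_i(\bz^t)$ are thus bounded, so there is $\kappa\ge2$ such that
\begin{align}\label{e:Gam}
\Gamma_i(\bz^s,\bz^t)\le\kappa\big(\Gamma_i(\bz^s,\bz^*)+\Gamma_i(\bz^t,\bz^*)\big)\quad\text{for all } i,s,t.
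\end{align}
For $\vartheta\in(0,\theta]$, put $d_\vartheta(\bz,\bz'):=d(\bz,\bz')+(\theta-\vartheta)\|F\bz-F\bz'\|^2$. We apply Lemma~\ref{l:crit} with $z^t=\bz^t-\bz^*$, $v^t=\vartheta F\bz^t$, and $\mu_t=\lambda_t/\vartheta$. Then $d_t=\vartheta d_\vartheta(\bz^t,\bz^*)\ge0$, and the left side of \eqref{e:BB} is $\vartheta d_\vartheta(\bz^s,\bz^t)$.

If all $B_k$ and $C_j$ are affine, take $\vartheta=\theta$. Then \eqref{e:BB} follows from Lemma~\ref{l:two}\ref{two:aff}, from \eqref{e:Gam}, and from $q_0(\bx-\bx')\le2q_0(\bx)+2q_0(\bx')$. Moreover, $\|v^t\|$ is nonincreasing by Theorem~\ref{t:weak}.

Otherwise take $\vartheta\in(\limsup_t\lambda_t,\theta)$ and discard finitely many iterations, so that $\sup_t\mu_t<1$. Then $\sum_t\mu_t(1-\mu_t)=+\infty$. By Lemma~\ref{l:two}\ref{two:low} and \ref{two:gen}, both $\|F\bz^t\|^2$ and $\Gamma(\bz^t,\bz^*)$ are at most a constant multiple of $d_t$. Lemma~\ref{l:two}\ref{two:gen} also gives
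\[
d_\vartheta(\bz^s,\bz^t)\le3\gamma\Gamma(\bz^s,\bz^t)+c\big(\|F\bz^s\|^2+\|F\bz^t\|^2\big).
\]
Together with \eqref{e:Gam}, this proves \eqref{e:BB} with a larger $\kappa$.

In both cases $\bz^t\to\bar\bz$, and $\bx^t\to S\bar\bz$ because $S$ is continuous.

\ref{st:lim}: By \eqref{e:fejer}, the affine function $\bz\mapsto\|\bz^0-\bz\|^2-\|\bar\bz-\bz\|^2$ is nonnegative on the affine subspace $\Fix T$. It is therefore constant there, which means that $\bz^0-\bar\bz\perp\Fix T-\bar\bz$.
\end{proof}

\begin{corollary}[Composite operators and convex constraints]\label{c:app}
Suppose that either $\limsup_t\lambda_t<\theta$ or all $B_k$ and $C_j$ are affine.
\begin{enumerate}
\item\label{app:comp}
If $Z\ne\varnothing$ and every $G_i$ has the form in Lemma~\ref{l:ex}\ref{ex:comp}, then $\bz^t\to P_{\Fix T}\bz^0$ and $\bx^t\to\bOne\bar x$ with $\bar x\in Z$.
\item\label{app:icr}
Let $A_i=N_{U_i}$ for closed convex sets $U_i$, and let all $B_k$ and $C_j$ have the form in Lemma~\ref{l:ex}\ref{ex:comp}. If $\sum_kB_k+\sum_jC_j$ has a zero in $\bigcap_i\icr U_i$, then $(\bz^t)$ and $(\bx^t)$ converge strongly.
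\end{enumerate}
\end{corollary}
\begin{proof}
Strong convergence follows from Lemma~\ref{l:ex} and Theorem~\ref{t:strong}, where in \ref{app:icr} we take $u_1^*=\dots=u_n^*=0$. To identify the limit in \ref{app:comp}, let $(x,\bu),(x',\bu')\in\cZ$. The nonnegative numbers $\scal{x-x'}{u_i-u_i'}$ sum to zero, so each vanishes. If $E_i^*\Psi_iE_i$ is the nonlinear part of $G_i$, strong monotonicity gives $E_ix=E_ix'$. This part is thus constant on the line through $x$ and $x'$, so the line through $(x,\bu)$ and $(x',\bu')$ lies in $\cZ$. Hence $\cZ$ is affine, and so is $\Fix T$ by Lemma~\ref{l:fix}\ref{fix:fix}.
\end{proof}

\begin{remark}[Relation to earlier results]
For nonlinear $B_k$, \cite[Theorem~3.8]{DTT26} assumes $\liminf_t\lambda_t(\theta-\lambda_t)>0$. This implies the hypotheses of Theorem~\ref{t:weak}, which also allows $\lambda_t\to0$. Taking all $E_i=0$ in Corollary~\ref{c:app}\ref{app:comp} recovers \cite[Theorem~3.9(ii)]{DTT26}. In general the $E_i$ need not be injective or have closed range, so the $G_i$ need not be uniformly monotone.

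For convex feasibility problems, Corollary~\ref{c:app}\ref{app:icr} requires only $\bigcap_i\icr U_i\ne\varnothing$. This holds for the subspaces of \cite{ABCL26, DTT26}, and it is possible for sets with neither interior points nor a common centre of symmetry. For instance, the intrinsic core of $\{x\in L^2[0,1]:a\le x\le b\}$, where $a\le b$ in $L^2[0,1]$, contains every $x$ with $a+\varepsilon(b-a)\le x\le b-\varepsilon(b-a)$ for some $\varepsilon>0$.
\end{remark}

\section{Necessary conditions for strong convergence}\label{s:nec}

The results of this section hold for \emph{every} instance of Algorithm~\ref{algo}. Fix data satisfying Assumptions~\ref{a:coef} and \ref{a:rel}; these data do not depend on the space. Fix also two distinct indices $i_1\le n$ and $i_2\le n+r$, and put $\ell_0:=\min\{1,\ell_1,\dots,\ell_r\}$.

Let $G$ be maximally monotone with $0\in G0$. We call $L$ \emph{admissible} if it is a bounded linear monotone operator on the same space with $\|L\|\le\ell_0$. By \emph{the algorithm for} $(G,L)$ we mean Algorithm~\ref{algo} with $G_{i_1}=G$, $G_{i_2}=L$, and all other operators zero. It converges weakly by Theorem~\ref{t:weak}.

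As in the counterexamples of \cite{GL75, Hun04}, we defeat strong convergence by turning the iterates slowly through an orthonormal sequence. A pair of vectors $(e,f)$ is \emph{$(\varepsilon,\omega)$-attainable} if there are finitely many points $(Y_l,a_l)\in\gra G$ and weights $\mu_l>0$ such that $(Y,a):=\sum_l\mu_l(Y_l,a_l)$ satisfies
\begin{align}\label{e:att}
\max\Big\{\sum_l\mu_l,\ \|Y-e\|,\ \|a\|\Big\}\le\varepsilon,\qquad
\max\Big\{\|a+LY-\omega f\|,\ \sum_l\mu_l\scal{Y_l}{a_l+LY_l}\Big\}\le\varepsilon\omega.
\end{align}

\begin{lemma}[Slow rotation]\label{l:rot}
There is a nonincreasing sequence $(\varepsilon_j)_{j\ge1}$ in $(0,1)$, depending only on the fixed data, with the following property. Let $L$ be admissible and let $(e_j)_{j\ge2}$ be orthonormal. Suppose that, for each $j\ge2$, we have $\|L^*e_j\|\le\varepsilon_j$ and there is $\omega_j\in(0,\varepsilon_j]$ such that both $(e_j,-e_{j+1})$ and $(e_{j+1},e_j)$ are $(\varepsilon_j,\omega_j)$-attainable. If the algorithm for $(G,L)$ starts at $\bz^0=\bet e_2$, then neither $(\bz^t)$ nor any $(x_i^t)$ converges strongly.
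\end{lemma}
\begin{proof}
The constants $c$ below do not depend on $G$, $L$, $j$, $t$, or the choice of $(\varepsilon_j)$. We have $0\in\Fix T$ and $\pi_i(0)=(0,0)$. Put $\bv^t:=F\bz^t$ and $\Gamma^t:=\Gamma(\bz^t,0)$. By \eqref{e:fejer} and Lemma~\ref{l:two}\ref{two:low},
\[
\|\bz^t\|\le\|\bet\|,\qquad \sum_t\lambda_t\Gamma^t\le c,\qquad \sum_t\lambda_t(\theta-\lambda_t)\|\bv^t\|^2\le c.
\]
Since $\|\bv^t\|$ is nonincreasing and at most $c$, we have $\|\bv^t\|\le\xi_t$ for a sequence $\xi_t\to0$ that depends only on the fixed data. Let $\chi_j:=\chi2^{-j}$, with $\chi\in(0,1)$ to be fixed at the end. Choose $\varepsilon_j\in(0,\chi_j]$ nonincreasing and so small that
\begin{align}\label{e:eps}
\varepsilon_j\sum_t\lambda_t(\xi_t-\chi_j)_+\le\chi_j.
\end{align}

\emph{Step 1: Three estimates.} Write $\pi_{i_1}(\bz^t)=(x^t,a^t)$ and $\pi_{i_2}(\bz^t)=(y^t,Ly^t)$. Then $\|y^t\|\le c$. With $\bze:=\bze_{i_1i_2}$, Lemma~\ref{l:fix}\ref{fix:res} gives $x^t-y^t=\bze^\top\bv^t$ and $\gamma(a^t+Ly^t)=\bet^\top\bv^t$. For $(Y,a)\in\gra G$, adding the monotonicity inequalities of $G$ and $L$ therefore yields
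\[
\scal{\bv^t}{\bet Y+\gamma\bze a}+\gamma\scal{y^t}{a+LY}\le\gamma\Gamma^t+\gamma\scal{Y}{a+LY}.
\]
The left side is linear in $(Y,a)$. Forming the combinations in \eqref{e:att}, we obtain vectors $\bw_j,\bw_j'$ with $\|\bw_j-\bet e_j\|+\|\bw_j'-\bet e_{j+1}\|\le c\varepsilon_j$ such that, for all $t$,
\begin{align}
\scal{\bv^t}{\bw_j}&\le\gamma\omega_j\scal{y^t}{e_{j+1}}+c\varepsilon_j(\omega_j+\Gamma^t),\label{e:I}\\
\scal{\bv^t}{\bw_j'}&\le-\gamma\omega_j\scal{y^t}{e_j}+c\varepsilon_j(\omega_j+\Gamma^t).\label{e:II}
\end{align}
Next, $\bet\in\ran M^\top$, so $\bet^\top\bz^t=\bet^\top M^\dagger M\bz^t$. In \eqref{e:main} we may replace $\bx^t$ by $\bOne y^t$, $a^t$ by $-Ly^t$, and $\bb^t$ by $0$, with an error of at most $c\|\bv^t\|$. Up to such an error, $\bet^\top\bz^t$ is thus $\|\bet\|^2y^t$ plus a fixed multiple of $Ly^t$. Since $\|L^*e_j\|\le\varepsilon_j$,
\begin{align}\label{e:III}
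\big|\scal{\bz^t}{\bet e_j}-\|\bet\|^2\scal{y^t}{e_j}\big|\le c\big(\|\bv^t\|+\varepsilon_j\big).
\end{align}

\emph{Step 2: One quarter turn.} Let $t_2:=0$. Given $t_j$, put $\varphi_t:=\gamma\|\bet\|^{-2}\omega_j\sum_{t_j\le s<t}\lambda_s$, and let $t_{j+1}$ be the first index with $\varphi_{t_{j+1}}\ge\pi/2$. Then $\varphi_{t_{j+1}}\le\pi/2+c\varepsilon_j$ and $\omega_j\sum_{t_j\le t<t_{j+1}}\lambda_t\le c$. Set
\[
\br(\varphi):=\cos\varphi\;\bw_j+\sin\varphi\;\bw_j',\qquad I_t:=\scal{\bz^t}{\br(\varphi_t)},\qquad
\Theta_t:=\cos\varphi_t\scal{y^t}{e_{j+1}}-\sin\varphi_t\scal{y^t}{e_j}.
\]
Let $t_j\le t<t_{j+1}$. Since $\cos\varphi_t$ and $\sin\varphi_t$ are nonnegative, \eqref{e:I} and \eqref{e:II} give
\[
\scal{\bz^{t+1}-\bz^t}{\br(\varphi_t)}\ge-\gamma\omega_j\lambda_t\Theta_t-c\lambda_t\varepsilon_j(\omega_j+\Gamma^t).
\]
Taylor's formula for $\br$, the bound $\|\bz^{t+1}-\bz^t\|\le\|\bv^t\|$, and \eqref{e:III} for $j$ and $j+1$ give
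\[
\scal{\bz^{t+1}}{\br(\varphi_{t+1})-\br(\varphi_t)}\ge\gamma\omega_j\lambda_t\Theta_t-c\omega_j\lambda_t\big(\|\bv^t\|+\varepsilon_j\big).
\]
The two left sides add up to $I_{t+1}-I_t$, and the terms with $\Theta_t$ cancel. We sum over $t$, using $\|\bv^t\|\le\chi_j+(\xi_t-\chi_j)_+$ and \eqref{e:eps}, and obtain $I_{t_{j+1}}\ge I_{t_j}-c\chi_j$. Therefore
\[
\scal{\bz^{t_{j+1}}}{\bet e_{j+1}}\ge\scal{\bz^{t_j}}{\bet e_j}-c\chi_j.
\]

\emph{Step 3: Conclusion.} Summing over $j$ and fixing $\chi$ small enough, we get $\scal{\bz^{t_j}}{\bet e_j}\ge\|\bet\|^2/2$ for all $j\ge2$. By \eqref{e:III}, $\liminf_j\scal{y^{t_j}}{e_j}\ge1/2$. As $e_j\rightharpoonup0$ and $t_j\to+\infty$, neither $(\bz^t)$ nor $(y^t)$ converges strongly. Finally, $x_i^t-y^t\to0$ for every $i$.
\end{proof}

Both applications of the lemma use the same linear operator. Given an orthonormal sequence $(e_j)_{j\ge1}$ and a bounded positive sequence $(\omega_j)_{j\ge1}$, define
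\begin{align}\label{e:L1}
L_1e_1:=-\omega_1e_2,\qquad L_1e_j:=\omega_{j-1}e_{j-1}-\omega_je_{j+1}\quad(j\ge2),
\end{align}
and let $L_1$ vanish on the orthogonal complement of the $e_j$. Then $L_1^*=-L_1$ and $\|L_1\|\le2\sup_j\omega_j$.

Let $G$ be maximally monotone on a real Hilbert space $\cH_0$ with $0\in G0$. A \emph{linear modification} of $G$ is an operator $V+\sigma E^*GE$, where $\sigma>0$, $E$ is a bounded linear bijection of $\cH_0$, and $V=-V^*$ is bounded and linear. Its graph is the image of $\gra G$ under the linear bijection
\begin{align}\label{e:mod}
(x,u)\mapsto(E^{-1}x,\ \sigma E^*u+VE^{-1}x),
\end{align}
which multiplies $q$ by $\sigma$. So linear modifications are maximally monotone, and a modification of a modification is again one. For a sequence $(G^{(j)})_{j\ge1}$ of them, $\prod_jG^{(j)}$ denotes the operator that acts coordinatewise on $\ell^2(\cH_0)$. It is maximally monotone by Minty's theorem, because the resolvents of the $G^{(j)}$ are nonexpansive and fix $0$.

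\begin{theorem}[Characterization of uniformly balanced operators]\label{t:char}
Let $G$ be maximally monotone on $\cH_0$ with $0\in G0$. The following are equivalent:
\begin{enumerate}
\item\label{ch:bal} $G$ is uniformly balanced at the origin.
\item\label{ch:cvg} For all linear modifications $G^{(1)},G^{(2)},\dots$ of $G$ and every admissible $L$ on $\ell^2(\cH_0)$, the algorithm for $(\prod_jG^{(j)},L)$ converges strongly from every initial point.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{ch:bal}$\Rightarrow$\ref{ch:cvg}: By \eqref{e:mod}, all $G^{(j)}$ satisfy \eqref{e:bal} at the origin with the same $\kappa$. Summing over $j$ shows that their product does too. Now apply Lemma~\ref{l:ex}\ref{ex:odd} to the linear operators, and then Theorem~\ref{t:strong}.

\ref{ch:cvg}$\Rightarrow$\ref{ch:bal}: Suppose that \ref{ch:bal} fails. We first show that, to any prescribed accuracy, the graph of some linear modification of $G$ contains approximations of $(e,0)$ and $(0,-e)$ for some unit vector $e$.

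Let $\epsilon\in(0,1/2)$. There are $\pi=(x,u)$ and $\pi'=(x',u')$ in $\gra G$ with $q(\pi)+q(\pi')<-\epsilon[\pi,\pi']$. We may assume $\|x'\|\le\|x\|$, and then $x\ne0$. We apply several maps of the form \eqref{e:mod}, keeping the names of the points. First choose $\sigma$ so that $[\pi,\pi']=-1$, whence $q(\pi),q(\pi')\in[0,\epsilon)$. Next choose $E$ so that $x$ becomes a unit vector $e$ and
\begin{itemize}
\item $x'=\xi e$ with $|\xi|\le1$, if $x$ and $x'$ are linearly dependent;
\item $x'=\sqrt\epsilon\,e'$ for a unit vector $e'\perp e$, otherwise.
\end{itemize}
The vector $w:=q(\pi)e-u$ is orthogonal to $e$, and the choice $V=\scal{\cdot}{e}w-\scal{\cdot}{w}e$ turns $\pi$ into $(e,q(\pi)e)$. In the first case we now have $\scal{e}{u'}=-1-\xi q(\pi)$ and $\xi\scal{e}{u'}=q(\pi')$, so $|\scal{e}{u'}+1|\le\epsilon$ and $|\xi|\le2\epsilon$. In the second case $\scal{e}{u'}=-1$ and $0\le\scal{e'}{u'}\le\sqrt\epsilon$. Finally, let $E$ be the identity on $\lspan\{x,x'\}$ and a small positive multiple of the identity on its orthogonal complement. This fixes $x,x',u$ and makes the remaining component of $u'$ as small as we wish. Since $\epsilon$ is arbitrary, the claim follows.

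Let $(\varepsilon_j)$ be as in Lemma~\ref{l:rot} and put $\mu_j:=\varepsilon_{j+1}/2$. For $j\ge1$, choose $\omega_j>0$ with $\omega_j\le\ell_0\varepsilon_{j+1}/4$ and $\omega_{j+1}\le\varepsilon_j\omega_j/2$. Dilations of $\cH_0\times\cH_0$ have the form \eqref{e:mod}. So, for any $\epsilon_j>0$, there are a modification $G^{(j)}$, a unit vector $e_j$ in the $j$th copy of $\cH_0$, and points $\pi_j,\pi_j'\in\gra G^{(j)}$ with
\[
\|\pi_j-\mu_j^{-1}(e_j,0)\|\le\epsilon_j,\qquad \|\pi_j'-\mu_j^{-1}(0,-e_j)\|\le\epsilon_j.
\]
Extended by zeros, these points lie in the graph of the product. The operator $L:=L_1$ of \eqref{e:L1} is admissible, and $\|L^*e_j\|\le\omega_{j-1}+\omega_j\le\varepsilon_j$ for $j\ge2$.

For $j\ge2$, consider the combinations $\mu_j\pi_j+\omega_{j-1}\mu_{j-1}\pi_{j-1}'$ and $\mu_{j+1}\pi_{j+1}$. If the approximations were exact, the first would have $Y=e_j$, $a=-\omega_{j-1}e_{j-1}$, and $a+LY=-\omega_je_{j+1}$. The second would have $Y=e_{j+1}$, $a=0$, and $a+LY=\omega_je_j-\omega_{j+1}e_{j+2}$. For both, the last sum in \eqref{e:att} would vanish. Thus all inequalities in \eqref{e:att} would hold strictly, with parameters $(\varepsilon_j,\omega_j)$, for $(e_j,-e_{j+1})$ and $(e_{j+1},e_j)$ respectively. The errors tend to zero with $\epsilon_{j-1},\epsilon_j,\epsilon_{j+1}$, uniformly in the choice of the unit vectors. Each $\epsilon_j$ affects only finitely many inequalities, so we can choose all $\epsilon_j$ small enough to preserve them. By Lemma~\ref{l:rot}, \ref{ch:cvg} fails.
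\end{proof}

We now turn to a single unmodified copy of $G$. Since $\cH_0$ may be finite-dimensional, we add free variables and define $\widehat G(X,y):=GX\times\{0\}$ on $\cH_0\times\ell^2$. For example, $\widehat{N_U}=N_{U\times\ell^2}$.

\begin{theorem}[A necessary condition for one operator]\label{t:single}
Let $G$ be maximally monotone on $\cH_0$ with $0\in G0$, and suppose that \eqref{e:refl} fails. Then there are an admissible $L$ on $\cH_0\times\ell^2$ and an initial point such that, in the algorithm for $(\widehat G,L)$, neither $(\bz^t)$ nor any $(x_i^t)$ converges strongly.
\end{theorem}
\begin{proof}
Let $(x_\circ,u_\circ)\in\gra G$ violate \eqref{e:refl}. Identify $\ell^2$ with $\{0\}\times\ell^2$, and let $(e_j)_{j\ge1}$ be its standard basis.

\emph{Step 1: Reduction to a scalar function.} For $\delta>0$, define
\[
L_0(X,y):=\big(\delta h-\delta y_1u_\circ,\ \delta\scal{u_\circ-\delta x_\circ}{h}e_1\big),\qquad\text{where } h:=X-\delta y_1x_\circ.
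\]
Since $\scal{x_\circ}{u_\circ}=0$, we have $\scal{(X,y)}{L_0(X,y)}=\delta\|h\|^2$. Fix $\delta$ so small that $\|L_0\|\le\ell_0/2$. We shall take $L:=L_0+L_1$, with $L_1$ as in \eqref{e:L1}.

By Minty's theorem, for each $\tau\in\mathbb R$ there is a unique $(X_\tau,a_\tau)\in\gra G$ with $a_\tau+\delta h_\tau=\delta\tau u_\circ$, where $h_\tau:=X_\tau-\delta\tau x_\circ$. Put $\phi(\tau):=\delta\scal{u_\circ-\delta x_\circ}{h_\tau}$. None of these objects depends on $(\omega_j)$. If $y\in\ell^2$ and $y_1=\tau$, then $Y:=(X_\tau,y)$ and $a:=(a_\tau,0)$ form a point $\pi[y]:=(Y,a)$ of $\gra\widehat G$ with
\begin{align}\label{e:phi}
a+LY=\phi(\tau)e_1+L_1y,\qquad \scal{Y}{a+LY}=\tau\phi(\tau)\ge\delta\|h_\tau\|^2.
\end{align}
We have $(X_0,a_0)=(0,0)$ and $(X_{1/\delta},a_{1/\delta})=(x_\circ,u_\circ)$, so $\phi(0)=\phi(1/\delta)=0$. If $\tau<0$, then $h_\tau\ne0$, since otherwise $\delta\tau(x_\circ,u_\circ)\in\gra G$. Hence $\phi(\tau)<0$ for all $\tau<0$.

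\emph{Step 2: Choice of $(\omega_j)$.} We take $\omega_j:=\rho_j\rho_{j+1}$, where $\rho_0=\rho_1=1$ and the remaining $\rho_j>0$ are chosen below. For $j\ge2$, put
\[
(\tau_j,\mu_j):=\begin{cases}(1/\delta,\ \delta\rho_j)&\text{if $j$ is odd},\\ (-\varepsilon_j\rho_{j+1},\ \rho_j/|\phi(\tau_j)|)&\text{if $j$ is even}.\end{cases}
\]
We choose the numbers in the order $\rho_3,\rho_2,\rho_5,\rho_4,\dots$. Then $\tau_j$ is known when $\rho_j$ is chosen, and we can take $\rho_j$ so small that
\begin{align}\label{e:rho}
\rho_j\le\tfrac18\ell_0\varepsilon_j\rho_{j-2},\qquad \mu_j\big(2+\|X_{\tau_j}\|+\|a_{\tau_j}\|\big)\le\varepsilon_j/2.
\end{align}
It follows that $L$ is admissible. For $j\ge2$ we have $L_0^*e_j=0$, so $\|L^*e_j\|\le\omega_{j-1}+\omega_j\le2\rho_j\le\varepsilon_j$. Also $\omega_{j+1}/\omega_j=\rho_{j+2}/\rho_j\le\varepsilon_j$.

\emph{Step 3: Attainability.} Let $j\ge2$. The point $\pi[e_{j+1}/\varepsilon_j]$ with weight $\varepsilon_j$ gives $Y=e_{j+1}$ and $a=0$. By \eqref{e:L1} and \eqref{e:phi}, $(e_{j+1},e_j)$ is $(\varepsilon_j,\omega_j)$-attainable.

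Let $W_j:=\sum_k(\rho_j/\rho_k)e_k$, where the sum runs over $1\le k\le j$ with $j-k$ even. By \eqref{e:rho}, $\|W_j-e_j\|\le\varepsilon_j/4$. With $e_0:=0$, we have $L_1(e_k/\rho_k)=\rho_{k-1}e_{k-1}-\rho_{k+1}e_{k+1}$. The sum telescopes, and so
\begin{alignat*}{3}
\scal{W_j}{e_1}&=\rho_j,\qquad & L_1W_j&=-\omega_je_{j+1}\qquad &&\text{if $j$ is odd},\\
\scal{W_j}{e_1}&=0,\qquad & L_1W_j&=\rho_je_1-\omega_je_{j+1}\qquad &&\text{if $j$ is even}.
\end{alignat*}
Take $y:=W_j/\mu_j$ if $j$ is odd and $y:=W_j/\mu_j-\varepsilon_jW_{j+1}$ if $j$ is even. In both cases $y_1=\tau_j$. For $(Y,a):=\mu_j\pi[y]$, the first inequality in \eqref{e:att} holds with $e=e_j$ and $\varepsilon=\varepsilon_j$, by \eqref{e:rho}.

For the second inequality we use \eqref{e:phi}. If $j$ is odd, then $a+LY=-\omega_je_{j+1}$ and $\mu_j\tau_j\phi(\tau_j)=0$. If $j$ is even, then $\mu_j\phi(\tau_j)=-\rho_j$, so
\[
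a+LY=-\omega_je_{j+1}+\mu_j\varepsilon_j\omega_{j+1}e_{j+2},\qquad \mu_j\tau_j\phi(\tau_j)=\varepsilon_j\omega_j.
\]
Thus $(e_j,-e_{j+1})$ is $(\varepsilon_j,\omega_j)$-attainable, and Lemma~\ref{l:rot} applies.
\end{proof}

\begin{corollary}[Exact criteria]\label{c:exact}
Let $G$ be maximally monotone on $\cH_0$ with $0\in G0$. Suppose that either $G=N_U$ for a closed convex set $U$, or $\cH_0$ is finite-dimensional and $\gra G$ is a finite union of polyhedra. The following are equivalent:
\begin{enumerate}
\item\label{exa:bal} $G$ is balanced at the origin.
\item\label{exa:cvg} For every admissible $L$ on $\cH_0\times\ell^2$, the algorithm for $(\widehat G,L)$ converges strongly from every initial point.
\item\label{exa:refl} $G$ satisfies \eqref{e:refl}.
\end{enumerate}
For $G=N_U$, these conditions hold if and only if $0\in\icr U$.
\end{corollary}
\begin{proof}
If $G$ is balanced at the origin, then so is $\widehat G$. Thus \ref{exa:bal} implies \ref{exa:cvg} by Theorem~\ref{t:strong}, and \ref{exa:cvg} implies \ref{exa:refl} by Theorem~\ref{t:single}. In the polyhedral case, \ref{exa:refl} implies \ref{exa:bal} by Lemma~\ref{l:ex}\ref{ex:poly}. For $G=N_U$, applying \eqref{e:refl} to the points $(x,0)$ with $x\in U$ gives $0\in\icr U$, which implies \ref{exa:bal} by Lemma~\ref{l:ex}\ref{ex:icr}.
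\end{proof}

\begin{remark}[Separable penalties]
Let $\cH_0=\mathbb R$ and $Gs=\sigma(s_+)^a-((-s)_+)^b$ with $\sigma,a,b>0$. The products in Theorem~\ref{t:char} then correspond to weighted separable convex penalties. If $a=b$, then $G$ is uniformly balanced at the origin by Young's inequality, although it is odd only for $\sigma=1$. If $a\ne b$, take $\pi=(s,\sigma s^a)$ and $\pi'=(-t,-t^b)$ with $s,t>0$ and $s^{a+1}=t^{b+1}\to0$. Then
\[
\frac{-[\pi,\pi']}{q(\pi)+q(\pi')}=\frac{s/t+\sigma t/s}{1+\sigma}\to+\infty.
\]
So strong convergence is guaranteed for all weights exactly when $a=b$. Property \eqref{e:refl} holds for all $a$ and $b$, and therefore does not detect this distinction.
\end{remark}

\begin{remark}[Scope of the results]
The necessity results concern guarantees over all admissible $L$. An individual problem may converge strongly for other reasons, such as finite dimension. We leave two questions open. The first is whether Theorem~\ref{t:weak} holds for nonaffine $B_k$, and Theorem~\ref{t:strong} for nonaffine $B_k$ or $C_j$, when $\limsup_t\lambda_t=\theta$. The second is to characterize Corollary~\ref{c:exact}\ref{exa:cvg} for a general operator $G$. For such $G$ we have shown that being balanced is sufficient and that \eqref{e:refl} is necessary.
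\end{remark}

\end{document}
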